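# On the minimax estimation of a quadratic functional from a deconvolution problem with a random kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** An unknown periodic function is convolved with an observed random kernel and corrupted by Gaussian white noise. We determine, up to constants, the minimax mean squared error for its squared $\mathbb L^2$-norm over the Besov balls $B^s_{2,\infty}$, the risk being averaged over the kernel. The moduli of the Fourier coefficients of the kernel are independent, with a common but arbitrary law in each dyadic block. As an application, multiply the coefficients of an ordinary smooth kernel of degree $\delta$ by i.i.d. copies of $\xi\ge0$. For $s<\delta+1/4$, the classical rate $n^{-\kappa}$, $\kappa=4s/(2s+2\delta+1/2)$, is improved if and only if $\mathbb E\xi^4=\infty$ and $\mathbb P(\xi^2\le t)=o(t^\kappa)$ as $t\to0$. We also find the best rate that such multipliers can give, and show that they never improve the supersmooth rate. Our estimator uses the Besov ball and the law of the kernel.

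**Keywords** Deconvolution · Quadratic functionals · Random kernel · Minimax lower bounds · Precision sampling

## 1 Motivation

Consider the process
$$
dY(t)=(f\star g)(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1], \tag{1}
$$
where $W$ is a standard Brownian motion, $f$ and $g$ are real one-periodic functions and $\star$ is the circular convolution. The function $f$ is unknown, and the quantity of interest is $\|f\|_2^2=\int_0^1f^2$.

Chesneau (2011) studied this problem for a fixed kernel $g$ and $f$ in a Besov ball of smoothness $s$. If the Fourier coefficients satisfy $|g_l|\asymp|l|^{-\delta}$, the minimax mean squared error has order $\max(n^{-1},n^{-\kappa})$, where
$$
\kappa=\frac{4s}{2s+2\delta+1/2}, \tag{2}
$$
and his adaptive estimator attains it up to a logarithm. If $|g_l|\asymp e^{-a_0|l|^b}$, the order is $(\log n)^{-4s/b}$. The same exponents occur in Butucea (2007) for densities, and the ordinary smooth one in Butucea and Méziani (2011) for ellipsoids. Kroll (2019) and Schluttenhofer and Johannes (2020) treat more general deterministic sequences.

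We ask how far these results depend on a two-sided bound for every coefficient. We work in the framework of Willer (2005): $g$ is random, independent of $W$ and observed together with $Y$, and the risk is averaged over $g$. Willer showed that the rates for estimating $f$ itself remain those of a fixed kernel, under conditions on dyadic averages of $|g_l|^2$ and $|g_l|^{-2}$. For $\|f\|_2^2$ the answer is different, and it depends on both tails of the law of the coefficients.

Our main result, Theorem 1, is an explicit formula for the minimax risk. It holds for every $n$, with constants that do not depend on the kernel. The only assumption is that the $|g_l|$ are independent and identically distributed within each dyadic block. We then multiply the kernels of Chesneau (2011) by i.i.d. copies of a variable $\xi\ge 0$ and obtain the following.

- In the ordinary smooth case with $s<\delta+1/4$, we characterize the laws of $\xi$ for which the rate $n^{-\kappa}$ is attainable, and those for which it can be beaten. An infinite fourth moment is necessary for any improvement.
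- When $\mathbb E\xi^{-2}<\infty$ and $\xi$ has tail index $q\in(2,4)$, the constant $1/2$ in (2) is replaced by $1-2/q$. For $s<\delta$, no law does better than $(\log n/n)^{2s/(s+\delta)}$, and this limit is reached when $q\le2$.
- In the supersmooth case no law of $\xi$ improves the rate, and we characterize the laws that preserve it.

The closest precedent for our estimator is the precision sampling of Andoni et al. (2011). They approximate a sum from measurements with bounded errors, whose precisions are drawn from a heavy-tailed law of their choosing. Here the errors are Gaussian, the law is imposed, and we need the optimal risk for each law. We also use the weights of Horvitz and Thompson (1952) and an unbiased random truncation in the spirit of Rhee and Glynn (2015). Our lower bounds use sparse priors, as in Baraud (2002), Cai and Low (2005) and Collier et al. (2017). What is new is the formula, and the choice of thresholds and weights that attains it for every law.

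Section 2 defines the Besov balls. Section 3 gives the assumptions and the quantity that governs the risk. The estimator is built in Sect. 4 and the results are stated in Sect. 5. Section 6 lists open questions, and Sect. 7 contains the proofs.

## 2 Fourier blocks and Besov balls

### 2.1 Fourier blocks

Let $f_l=\int_0^1f(t)e^{-2\pi\mathrm i lt}dt$. Put $\theta_0=f_0/\sqrt2$ and $\theta_l=f_l$ for $l\ge1$, so that $\|f\|_2^2=2\sum_{l\ge0}|\theta_l|^2$. The dyadic blocks are $\mathcal C_0=\{0\}$ and $\mathcal C_j=\{2^{j-1},\dots,2^j-1\}$ for $j\ge1$. We write $N_j$ for the cardinality of $\mathcal C_j$.

### 2.2 Besov balls

For $s,M>0$, set $\rho_j=M2^{-2js}$ and
$$
B^s_{2,\infty}(M)=\Big\{f:\ \sum_{l\in\mathcal C_j}|\theta_l|^2\le\rho_j\ \text{ for all } j\ge0\Big\}.
$$
The spectrum of each level of a periodized Meyer basis meets a bounded number of blocks, and conversely. This ball therefore lies between two of the wavelet balls of Chesneau (2011), with radii proportional to $M$. The minimax risk is
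$$
R_n=R_n(M)=\inf_{\widetilde Q}\ \sup_{f\in B^s_{2,\infty}(M)}\mathbb E\big(\widetilde Q-\|f\|_2^2\big)^2 .
$$
The infimum is over all functions of $(Y,g)$, and the expectation is over both $W$ and $g$.

## 3 Preliminary study

### 3.1 Assumptions on $g$

- *Assumption $(A)$: general case.* The variables $|g_l|$, $l\ge0$, are independent. Those with indices in the same block have the same law.

In the two special cases, $|g_l|=\gamma_l\xi_l$. Here $(\gamma_l)$ is deterministic and the $\xi_l$ are i.i.d. copies of a finite variable $\xi\ge0$.

- *Assumption $(A_o)$: ordinary smooth case.* $\gamma_l\asymp(1+l)^{-\delta}$ for some $\delta>1/2$.
- *Assumption $(A_s)$: supersmooth case.* $\gamma_l\asymp e^{-a_0l^b}$ for some $a_0,b>0$.

The phases are arbitrary, and $\xi=1$ gives the two cases of Chesneau (2011). Under $(A_o)$, the kernel is almost surely square integrable if $\mathbb E\xi^{1/\delta}<\infty$. We do not need this property, since only the sequence form (3) below is used.

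### 3.2 The sequence model

Take the Fourier coefficients of (1), multiply by $\sqrt n$ and remove the phase of $g_l$. At $l=0$, also add an independent imaginary standard Gaussian variable and divide by $\sqrt2$. This gives the equivalent observations
$$
w_l=n|g_l|^2,\qquad Z_l=\sqrt{w_l}\,\theta_l+z_l,\qquad l\ge0. \tag{3}
$$
The $z_l$ are independent of $g$ and are i.i.d. standard complex Gaussian, so that $\mathbb P(|z_l|^2>t)=e^{-t}$. We call $w_l$ the precision of the $l$-th observation.

Noise can always be added, so $R_n$ cannot increase when a $\gamma_l$ or $n$ increases. Rescaling $f$ gives, for $K\ge1$,
$$
R_n(M)\le R_n(KM)=K^2R_{Kn}(M)\le K^2R_n(M). \tag{4}
$$
Constant factors in $M$, $n$ or $\gamma_l$ thus do not affect the order of $R_n$. This will reduce $(A_o)$ and $(A_s)$ to $(A)$.

### 3.3 The difficulty of one block

Let $N\ge1$ be an integer, $r>0$ and $\bar r=r/N$. Let $w\ge0$ be a finite random variable. With the convention $1/0=\infty$, define
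$$
\iota_a(w)=\min\{1,\ \bar r\,a\,w^2e^{aw}\},\qquad I(a)=\mathbb E\,\iota_a(w),
$$
$$
B=\sup_{\bar r\le a\le r}a\Big(\frac1{I(a)}-1\Big)+\mathbb E\min\Big(r,\frac1w\Big),\qquad \Phi(N,r,w)=r\min(r,B). \tag{5}
$$

To interpret (5), divide an energy $r$ into $r/a$ equal spikes, placed at random among $N$ frequencies. Then $I(a)$ measures the information on the number of spikes that each one carries. The supremum selects the hardest height. The last term of $B$ is the cost of measuring one large coefficient.

Under $(A)$, we write $B_j$ and $\Phi_j$ for these quantities with $N=N_j$, $r=\rho_j$ and $w=n|g_l|^2$, $l\in\mathcal C_j$.

## 4 Estimator

### 4.1 One coefficient

Put $\varepsilon=2^{-14}$. Fix $N$, $r$ and a law of $w$ such that $B\le\varepsilon r$. We estimate $|\theta|^2$ from $w$ and $Z=\sqrt w\,\theta+z$.

*Thresholds.* Let $i_0$ be the integer with $1/(4r)<2^{i_0}\le1/(2r)$. For $i\ge i_0$, set
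$$
p_i=\mathbb P(w\ge2^i),\qquad \nu_i=\bar r\,2^i\,(1+B2^ip_i).
$$
Let $K\ge i_0$ be the first integer such that $S=\sum_{i=i_0}^K\nu_i\ge\varepsilon$. For $i_0\le i<K$, set
$$
\lambda_i=\log(1/\nu_i),\qquad h_i=2\lambda_i2^{-i}.
$$
Note that $\lambda_i\ge\log(1/\varepsilon)>8$.

*Splitting.* Put $\vartheta=\theta/\sqrt3$. If $w\ge2^{i_0}$, then $Z/\sqrt{3w}$ is an observation of $\vartheta$ with precision $3w$. We turn it into the observations
$$
V=\vartheta+w^{-1/2}z',\qquad U_i=\vartheta+2^{-i/2}z_i'\quad(i_0\le i<K,\ 2^i\le w),
$$
with independent standard complex Gaussian noises. This is possible because their precisions add up to at most $3w$. Indeed, if $\sum_i\sigma_i^{-2}\le3w$, the matrix $\operatorname{diag}(\sigma_i^2)-(3w)^{-1}\mathbf 1\mathbf 1^\top$ is positive semidefinite by the Cauchy–Schwarz inequality. It suffices to add a simulated Gaussian vector with this covariance to copies of $Z/\sqrt{3w}$.

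For the analysis, we define $U_i$ for all $i_0\le i<K$, with noises independent of $w$.

*Stopping and weighting.* Let $\tau$ be the first $i\in[i_0,K)$ such that $|U_i|^2\ge4h_i$, and let $\tau=K$ if there is none. Define
$$
G_i=\frac{1_{\{w\ge2^i\}}}{p_i},\qquad H=\sum_{i=i_0}^K\frac{\nu_i}{S}\,G_{\tau\wedge i},\qquad T=3H\Big(|V|^2-\frac1w\Big), \tag{6}
$$
with $T=0$ if $w<2^{i_0}$. Lemma 1 below shows that $p_K>0$. The weight $H$ depends only on the $U_i$ with $2^i\le w$, so $T$ can be computed.

A large coefficient stops early and is estimated at most values of $w$. A small one is estimated mainly when its precision happens to be high, and it then receives a large weight.

### 4.2 The functional

Let $\mathcal J=\{j:B_j\le\varepsilon\rho_j\}$. For $j\in\mathcal J$ and $l\in\mathcal C_j$, let $T_l$ be the estimator (6) computed from $(w_l,Z_l)$, with $N=N_j$, $r=\rho_j$ and independent simulated noises. We set
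$$
\widehat Q_n=2\sum_{j\in\mathcal J}\ \sum_{l\in\mathcal C_j}T_l. \tag{7}
$$
The simulated noise can be removed by taking the conditional expectation given the data, which does not increase the risk.

**Remark** The estimator depends on $s$, $M$ and the law of $g$. We make no claim of adaptivity.

## 5 Results

### 5.1 Results: general case

**Theorem 1** *Suppose that $(A)$ holds. There exist an absolute constant $c>0$ and a constant $C_s$ depending only on $s$ such that, for all $n$ and $M$,*
$$
c\sum_{j\ge0}\Phi_j\ \le\ R_n\ \le\ \sup_{f\in B^s_{2,\infty}(M)}\mathbb E\big(\widehat Q_n-\|f\|_2^2\big)^2\ \le\ C_s\sum_{j\ge0}\Phi_j .
$$

No moment or regularity condition is imposed. The laws may have atoms, including at zero, and may change arbitrarily from one block to the next.

In the remaining theorems, $n\to\infty$ and the constants may depend on $s$, $M$, $(\gamma_l)$ and the law of $\xi$.

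### 5.2 Results: ordinary smooth case

Theorem 2 determines when the rate of Chesneau (2011) survives and when it can be improved.

**Theorem 2** *Suppose that $(A_o)$ holds and $0<s<\delta+1/4$. Let $\kappa$ be given by (2).*

*(a) $R_n=O(n^{-\kappa})$ if and only if $\mathbb P(\xi^2\le t)=O(t^\kappa)$ as $t\to0$.*

*(b) $R_n=o(n^{-\kappa})$ if and only if $\mathbb P(\xi^2\le t)=o(t^\kappa)$ as $t\to0$ and $\mathbb E\xi^4=\infty$.*

*(c) If $\mathbb E\xi^4<\infty$, then $R_n\ge cn^{-\kappa}$.*

For example, if $\xi$ is the modulus of a complex Gaussian variable, then $R_n\asymp n^{-\kappa}$. This holds although $\inf_l\xi_l=0$ and $\sup_l\xi_l=\infty$ almost surely.

Theorem 3 gives the size of the improvement. Set
$$
\psi_n=\begin{cases}n^{-1},& s>\delta,\\ n^{-1}(\log n)^2,& s=\delta,\\ (\log n/n)^{2s/(s+\delta)},& s<\delta.\end{cases}
$$

**Theorem 3** *Suppose that $(A_o)$ holds and $s>0$. For every law of $\xi$, we have $R_n\ge c\psi_n$. If moreover $\mathbb E\xi^{-2}<\infty$ and $\mathbb P(\xi>t)\asymp t^{-q}$ as $t\to\infty$ for some $q>0$, then*
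$$
R_n\asymp\begin{cases}
\max\big(n^{-1},\ n^{-\kappa}\big),& q>4,\\
\max\big(n^{-1},\ (n\sqrt{\log n})^{-\kappa}\big),& q=4,\\
\max\big(n^{-1},\ n^{-4s/(2s+2\delta+1-2/q)}\big),& 2<q<4,\\
\psi_n,& q\le2.
\end{cases}
$$

Take $s=\delta=1$ and a Pareto variable $\xi\ge1$. The rate is $n^{-8/9}$ for $q>4$, $n^{-12/13}$ for $q=3$, and $(\log n)^2/n$ for $q=2$. For $q=3$, the kernel satisfies both conditions of Willer (2005), so his rates for $f$ itself are unchanged.

**Remark** It matters that $f$ does not depend on $g$. Under $(A_o)$, for every law of $\xi$ and almost every realization of $g$, the minimax risk with the kernel held fixed is at least $cn^{-\kappa}$ for large $n$. The proof is in Sect. 7. The improved rates are thus faster than the minimax rate of almost every individual kernel.

**Remark** The lower bound of Chesneau (2011, Theorem 2) is the case $\xi=1$. The proof given there uses a prior that does not depend on $g$, and a bound on the energies $\|\psi_{j,k}\star g\|_2^2$ of the blurred wavelets. It writes the likelihood ratio as a product over $k$, which presupposes that these functions are orthogonal. Theorem 3 shows that the energies alone are not enough. For $2<q<4$ their expectations have the same order as for $\xi=1$, yet the rate is faster.

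### 5.3 Results: supersmooth case

**Theorem 4** *Suppose that $(A_s)$ holds and $s>0$. For every law of $\xi$, we have $R_n\ge c(\log n)^{-4s/b}$. Moreover, $R_n\asymp(\log n)^{-4s/b}$ if and only if*
$$
\mathbb P(\xi\le t)=O\big((\log(1/t))^{-4s/b}\big)\quad\text{as }t\to0 .
$$

## 6 Conclusion and open questions

Table 1 summarizes how far the rates of Chesneau (2011) extend to kernels with i.i.d. multipliers.

**Table 1** Effect of the multipliers on the minimax rate

| Case | Ordinary smooth, $s<\delta+1/4$ | Supersmooth |
|---|---|---|
| Rate for $\xi=1$ | $n^{-\kappa}$ | $(\log n)^{-4s/b}$ |
| Attainable if and only if | $\mathbb P(\xi^2\le t)=O(t^\kappa)$ | $\mathbb P(\xi\le t)=O((\log(1/t))^{-4s/b})$ |
| Improved if and only if | $\mathbb P(\xi^2\le t)=o(t^\kappa)$ and $\mathbb E\xi^4=\infty$ | Never |
| Best rate over all laws | $\psi_n$ | $(\log n)^{-4s/b}$ |

Three questions are left open.

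- What is the price of not knowing $s$, for a given law of the kernel?
- Can the thresholds be computed from the empirical law of the $|g_l|$ without loss?
- What replaces (5) when the coefficients of the kernel are dependent?

## 7 Proofs

The constants $c$ and $C$ may change from line to line. They are absolute in Lemma 1 and Propositions 1 and 2.

We use the following two-point bound. If two laws are at Kullback–Leibler divergence at most 2 and their target values differ by $\Delta$, then the two quadratic risks of any estimator add up to at least $c\Delta^2$. It follows from the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov 2009, Lemma 2.6).

### Proof of Theorem 1

We need two propositions on a single block.

**Proposition 1** *If $B\le\varepsilon r$ and $|\theta|^2\le r$, the estimator (6) satisfies*
$$
\mathbb ET=|\theta|^2,\qquad \mathbb V(T)\le CB(|\theta|^2+\bar r).
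$$

**Proposition 2** *Suppose that $(w_l,Z_l)_{l\le N}$ are observed as in (3), where the $w_l$ are i.i.d. copies of $w$. There is a prior on $\{\theta\in\mathbb R^N:\|\theta\|^2\le r\}$ for which the Bayes risk of estimating $\|\theta\|^2$ is at least $c\,\Phi(N,r,w)$.*

*The upper bound.* For $j\in\mathcal J$, the sum $\sum_{l\in\mathcal C_j}T_l$ is unbiased and has variance at most $CB_j\rho_j=C\Phi_j$. These sums are independent and $\Phi_j\le\rho_j^2$. Hence (7) converges in mean square, with variance at most $C\sum_j\Phi_j$.

The bias is at most $2\sum_{j\notin\mathcal J}\rho_j\le C_s\max_{j\notin\mathcal J}\rho_j$ in absolute value. For $j\notin\mathcal J$ we have $\rho_j^2\le\Phi_j/\varepsilon$. This proves the upper bound.

*The lower bound.* Put the priors of Proposition 2 independently on the blocks. The product prior is supported in $B^s_{2,\infty}(M)$. The blocks remain independent under the posterior, so the posterior variances of their energies add up. The Bayes risk is therefore at least $c\sum_j\Phi_j$. ∎

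### Proof of Proposition 1

The following lemma converts the definition of $B$ into a bound on the tail of $w$.

**Lemma 1** *Suppose that $B\le\varepsilon r$. Let $a\in[\bar r,r]$ and $i_0\le m\le K$ be such that $a2^i\le\lambda_i/8$ for all $i_0\le i<m$. Then $p_m>0$ and $1/p_m-1\le8B/a$.*

*Proof of Lemma 1* If $w<2^{i_0}$, then $aw\le1/2$ and
$$
\iota_a(w)\le\frac{\bar r\,a\,e^{1/2}}{4r^2}\le\frac a{2r}\le\min\Big(\frac12,\frac{\varepsilon a}B\Big).
$$
Now let $2^i\le w<2^{i+1}$ with $i_0\le i<m$, and put $u_i=a2^{i+1}$. Since $u_i\le\lambda_i/4$, we have $\nu_ie^{2u_i}\le\sqrt{\nu_i}\le\sqrt\varepsilon$. Hence
$$
\iota_a(w)\le\bar r\,a\,4^{i+1}e^{u_i}\le2\nu_iu_ie^{u_i}\le2\sqrt\varepsilon\le\frac12 .
$$
Thus $\iota_a(w)\le1/2$ whenever $w<2^m$, and
$$
1-I(a)\ge(1-p_m)/2. \tag{8}
$$

Next, $p_i\,\bar r\,a\,4^{i+1}\le4\nu_i\,a/B$. We have $e^u\le1+ue^u$, and $\sum_iu_ie^{-u_i}\le2\sum_i\int_{u_i/2}^{u_i}e^{-u}du\le2$. Therefore
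$$
\sum_{i_0\le i<m}\nu_ie^{u_i}\le\varepsilon+\sqrt\varepsilon\sum_iu_ie^{-u_i}\le\varepsilon+2\sqrt\varepsilon ,
$$
which gives
$$
I(a)\le p_m+(5\varepsilon+8\sqrt\varepsilon)\frac aB\le p_m+\frac a{8B}. \tag{9}
$$

By (5), $a(1-I(a))\le BI(a)$. If $p_m\ge1/2$, then (8) gives $1/p_m-1\le4(1-I(a))\le4B/a$. If $p_m<1/2$, then (8) and (9) give $a/4\le Bp_m+a/8$, that is, $p_m\ge a/(8B)$. ∎

We draw three consequences. First, $\bar r2^i\le\nu_i<\varepsilon$ for $i<K$. Lemma 1 thus applies with $a=\bar r$ and $m=K$, and yields
$$
1/p_K-1\le8B/\bar r. \tag{10}
$$

Second, for $i_0\le m\le K$,
$$
\mathbb E(G_m^2/w)\le64B. \tag{11}
$$
If $p_m\ge1/2$, this holds because $1/w\le4\min(r,1/w)$ when $w\ge2^{i_0}$. If $p_m<1/2$, take $a=\min(r,2^{-m})$. Then $a\ge2^{-m}/4$. We also have $a\ge\bar r$: this is clear for $m=i_0$, and follows from $\bar r2^{m-1}<\varepsilon$ otherwise. Since $a2^i\le1\le\lambda_i/8$ for $i<m$, Lemma 1 gives $1/p_m\le16B/a\le64B2^m$. Then (11) follows from $\mathbb E(G_m^2/w)\le2^{-m}/p_m$.

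Third, (11) and the definition of $\nu_m$ give
$$
\mathbb E(G_m^2/w^2)\le\min\big(64B2^{-m},\ 4^{-m}/p_m\big)\le CB\bar r/\nu_m. \tag{12}
$$

Put $x=|\vartheta|^2\le r$. The Gaussian tail gives, for $m<K$,
$$
\mathbb P(\tau=m)\le\nu_m^2\ \text{ if }x\le h_m,\qquad \mathbb P(\tau>m)\le e^{-2^mx/4}\ \text{ if }x\ge16h_m. \tag{13}
$$
The variables $\tau$, $w$ and $z'$ are independent, and $\mathbb E(H\mid\tau)=1$. Given $w$, the variable $|V|^2-1/w$ has mean $x$ and variance $2x/w+1/w^2$. Hence $\mathbb ET=3x=|\theta|^2$ and $\mathbb V(T)=9(\mathbf E+\mathbf F+\mathbf G)$, where
$$
\mathbf E=x^2(\mathbb EH^2-1),\qquad \mathbf F=2x\,\mathbb E(H^2/w),\qquad \mathbf G=\mathbb E(H^2/w^2).
$$

*The upper bound for* $\mathbf E$. We may assume $x>0$. By convexity and the monotonicity of $(p_i)$, we have $\mathbb E(H^2\mid\tau)\le1/p_\tau$.

For $a\in[\bar r,r]$, let $m(a)$ be the first $i\in[i_0,K)$ with $a2^i>\lambda_i/8$, and let $m(a)=K$ if there is none. By Lemma 1, the event $\{1/p_\tau-1>8B/a\}$ implies $\tau>m(a)$. If $m(a)<K$, then $h_{m(a)}<16a$ and $2^{m(a)}>1/a$. So (13) gives
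$$
\mathbb P(1/p_\tau-1>8B/a)\le e^{-x/(4a)}\qquad\text{for }a\le x/256 .
$$
For $a<\bar r$, this probability is zero by (10). Integrating the tail, we obtain $\mathbb E(1/p_\tau-1)\le CB/x$. Hence $\mathbf E\le CBx$.

*The upper bound for* $\mathbf F$. Convexity and (11) give $\mathbb E(H^2/w\mid\tau)\le64B$. Hence $\mathbf F\le CBx$.

*The upper bound for* $\mathbf G$. We have $H\le H_1+H_2+G_\tau1_{\{\tau<K\}}$, where
$$
H_1=\frac{B\bar r}S\sum_{i=i_0}^K4^i1_{\{w\ge2^i\}},\qquad H_2=\frac{\bar r}S\sum_{i=i_0}^K2^iG_i .
$$
Since $H_1\le\frac43B\bar rw^2/S$ and $\mathbb EH_1\le1$, we get $\mathbb E(H_1^2/w^2)\le CB\bar r$. The Minkowski inequality, (12) and $\bar r2^K\le S$ give
$$
\mathbb E(H_2^2/w^2)\le C\frac{\bar r^2}{S^2}B2^K\le\frac{CB\bar r}{S}\le CB\bar r .
$$
It remains to bound $\sum_{m<K}\mathbb P(\tau=m)\,\mathbb E(G_m^2/w^2)$. By (12) and (13), the terms with $x\le h_m$ contribute at most $CB\bar r\sum_{m<K}\nu_m\le CB\bar r$. For the other terms, $2^{-m}\le h_m<x$, so they contribute at most $64Bx$ in total. Hence $\mathbf G\le CB(x+\bar r)$. ∎

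### Proof of Proposition 2

It suffices to exhibit a prior with Bayes risk at least $cr\,\mathbb E\min(r,1/w)$ and, for each $a\in[\bar r,r]$, a prior with Bayes risk at least
$$
c\,r\min\{r,\ a(1/I(a)-1)\}. \tag{14}
$$

*One coefficient.* Let $\theta_1$ be uniform on $[\sqrt r/2,\sqrt r]$ and let the other coordinates be zero. Condition on $w_1$ and put $\Delta=\min(\sqrt r/4,w_1^{-1/2})$. For $t\in[\sqrt r/2,3\sqrt r/4]$, the values $t$ and $t+\Delta$ give laws at divergence $w_1\Delta^2\le1$. Their squares differ by at least $\Delta\sqrt r$. Apply the two-point bound and integrate over $t$ and $w_1$. The Bayes risk is at least $cr\,\mathbb E\Delta^2\ge cr\,\mathbb E\min(r,1/w)$.

*Spike priors.* Fix $a$, and write $I=I(a)$ and $\iota=\iota_a$. Put $k=\lfloor r/a\rfloor$ and $d=\lfloor N/k\rfloor$, so that $k\ge r/(2a)$ and $d\ge a/(2\bar r)$. Take $k$ disjoint groups of $d$ indices. Each group is independently occupied with probability $\pi$. In an occupied group, one uniformly chosen coordinate equals $\pm\sqrt a/2$ with a fair sign. All other coordinates are zero. If $\Sigma$ is the number of occupied groups, then $\|\theta\|^2=a\Sigma/4\le r$.

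For one group, the likelihood ratio of "occupied" against "empty" is
$$
\Lambda=\frac1d\sum_l\Lambda_l,\qquad \Lambda_l=e^{-aw_l/4}\cosh\big(\sqrt{aw_l}\,\operatorname{Re}Z_l\big).
$$
Let $\mathbb E_0$ denote expectation for an empty group. The pairs $(w_l,\Lambda_l)$ are then i.i.d., with $\mathbb E_0(\Lambda_l\mid w_l)=1$ and $\mathbb E_0(\Lambda_l^2\mid w_l)=\cosh(aw_l/2)$. Call $l$ *weak* if $\iota(w_l)<1$. Since $\cosh u-1\le u^2e^u/2$, we have
$$
\frac1d\,\mathbb E_0\big((\Lambda_l-1)^2\mid w_l\big)\le\frac{\iota(w_l)}4\qquad\text{if $l$ is weak}. \tag{15}
$$

*A known proportion of spikes.* Take $\pi=1/2$. The expected posterior variance of the occupation indicator of a group equals $\frac12\mathbb E_0(\Lambda/(1+\Lambda))$.

Let $\eta=\mathbb P(l\text{ is weak})\ge1-I$, and put $\Lambda'=d^{-1}\sum_{l\text{ weak}}\Lambda_l\le\Lambda$. Then $\mathbb E_0\Lambda'=\eta$, and (15) gives $\mathbb E_0\Lambda'^2\le\eta^2+\eta+\eta/4\le3\eta$. If $\eta>0$, the Cauchy–Schwarz inequality yields
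$$
\mathbb E_0\frac{\Lambda}{1+\Lambda}\ge\mathbb E_0\frac{\Lambda'}{1+\Lambda'}\ge\frac{\eta^2}{\mathbb E_0(\Lambda'+\Lambda'^2)}\ge\frac\eta4 .
$$
The groups are independent, so the Bayes risk of $\|\theta\|^2$ is at least
$$
c\,a^2k\,\eta\ge c\,ra(1-I). \tag{16}
$$

*An unknown proportion of spikes.* Write $\Lambda-1=A_1+A_2$, where $A_1=d^{-1}\sum_{l\text{ weak}}(\Lambda_l-1)$. By (15),
$$
\mathbb E_0A_1^2\le\tfrac14\mathbb E\big(\iota(w)1_{\{\iota(w)<1\}}\big),\qquad \mathbb E_0|A_2|\le2\,\mathbb P(\iota(w)=1).
$$
Distinguishing $|A_1|\ge|A_2|$ from $|A_1|<|A_2|$, we obtain
$$
\mathbb E_0\frac{(\Lambda-1)^2}{1+\Lambda}\le\mathbb E_0\min\{(\Lambda-1)^2,|\Lambda-1|\}\le4\,\mathbb E_0A_1^2+2\,\mathbb E_0|A_2|\le4I .
$$

Let $\pi$ be uniform on $\{1/2,\,1/2+\Delta\}$, with $\Delta=\frac12\min(1,(kI)^{-1/2})$. Given $\pi$, a group has density $1+\pi(\Lambda-1)$ with respect to an empty group. The chi-square divergence per group between the two values of $\pi$ is therefore at most $8\Delta^2I$. The total Kullback–Leibler divergence is at most $8k\Delta^2I\le2$.

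By the two-point bound, the Bayes risk of $k\pi$ is at least $c_1k\min(k,1/I)$, with an absolute constant $c_1\le1/2$. Since $\mathbb E(\Sigma-k\pi)^2\le k/4$, the Bayes risk of $\Sigma$ is at least
$$
\tfrac12c_1k\min(k,1/I)-k/4. \tag{17}
$$

*Conclusion.* There are three cases.

- If $\min(k,1/I)\ge1/c_1$, then (17) gives a Bayes risk for $\|\theta\|^2$ of at least $ca^2k\min(k,1/I)\ge cr\min(r,a/I)$.
- If $I>c_1$, then (16) is at least $cra(1/I-1)$.
- If $I\le c_1$ and $k<1/c_1$, then $a\ge c_1r/2$ and (16) is at least $cr^2$.

In each case (14) holds. ∎

### Evaluation of the formula

From now on, the constants may depend on the law of $\zeta=\xi^2$. We write
$$
F(t)=\mathbb P(\zeta\le t),\qquad J(t)=\mathbb E\min(\zeta,t)^2 .
$$

**Lemma 2** *Let $\Phi=\Phi(N,r,\zeta)$ and $L=\log(eN)$.*

*(i) $\Phi\ge r\,\mathbb E\min(r,1/\zeta)$.*

*(ii) If $N$ is large enough and $r\le\sqrt N$, then $\Phi\ge cr\min(r,\log N)$.*

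*(iii) If $N/r$ is large enough, then $\Phi\ge c\min\{r^2,N/J(N/r)\}$.*

*(iv) If $F(0)=0$, then*
$$
\Phi\le3r\,\mathbb E\min(r,L/\zeta)+\min(r^2,CD),\qquad D=\frac N{J(1+(N/r)^{1/4})}.
$$
*If moreover $\mathbb P(\zeta>t)\ge ct^{-\alpha}$ for large $t$, one may instead take $D=r^{2-\alpha}N^{\alpha-1}$ when $\alpha>1$, and $D=rL$ when $\alpha\le1$.*

*Proof of Lemma 2* Part (i) is immediate from (5).

For (ii), choose $t_1\ge1$ with $\mathbb P(\zeta>t_1)\le1/4$, and take $a=\min\{r,(\log N)/(4t_1)\}$. For large $N$ we have $a\ge\bar r$ and
$$
I(a)\le\tfrac14+t_1N^{-1/4}\log N\le\tfrac12 .
$$
Hence $B\ge a$.

For (iii), note that $I(\bar r)\le e\,\mathbb E\min(1,\bar r^2\zeta^2)=e\,\bar r^2J(1/\bar r)$, which tends to zero with $\bar r$. For small $\bar r$, this gives $rB\ge r\bar r/(2I(\bar r))\ge cN/J(N/r)$.

For (iv), choose $t_0>0$ with $\mathbb P(\zeta\ge t_0)\ge1/2$. Given $a$, put $y=a/\bar r\in[1,N]$ and $t=\log(ey)/a\le L/a$. Then $\iota_a(\zeta)=1$ whenever $\zeta\ge t$.

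If $t\le t_0$, then $I(a)\ge1/2$ and
$$
a(1/I(a)-1)\le2a\,\mathbb P(\zeta<L/a)\le2\,\mathbb E\min(r,L/\zeta).
$$

If $t>t_0$, then $\bar r<\log(ey)/(yt_0)$. It follows that $\bar r\le C$ and $\bar ra=\bar r^2y\le C\bar r^{1/2}$. The function $J$ is nondecreasing and satisfies $J(Kt)\le K^2J(t)$ for $K\ge1$. Therefore
$$
I(a)\ge\mathbb E\min(1,\bar ra\zeta^2)=\bar ra\,J\big((\bar ra)^{-1/2}\big)\ge c\,\bar ra\,J(1+\bar r^{-1/4}),
$$
and $ra/I(a)\le CD$.

Under the tail condition, we use $I(a)\ge\mathbb P(\zeta\ge t)\ge ct^{-\alpha}$ instead. If $\alpha>1$, then $at^\alpha=\bar r^{1-\alpha}y^{1-\alpha}\log^\alpha(ey)\le C\bar r^{1-\alpha}$. If $\alpha\le1$, then $at^\alpha\le Cat\le CL$. ∎

Under $(A_o)$, Sect. 3.2 allows us to take $M=1$ and $\gamma_l=2^{-\delta j}$ on $\mathcal C_j$. Assumption $(A)$ then holds. Put
$$
v_j=2^{2\delta j}/n,\qquad r_j=\rho_j/v_j=n2^{-2(s+\delta)j}.
$$
By homogeneity of (5), $\Phi_j=v_j^2\,\Phi(N_j,r_j,\zeta)$. Theorem 1 and Lemma 2(i), applied with $j=0$, give
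$$
R_n\ge c\,\mathbb E\min\{1,1/(n\zeta)\}\ge c\max\{F(1/n),\,n^{-1}\}. \tag{18}
$$
If $F(0)=0$, Lemma 2(iv) gives $R_n\le C(\mathbf A+\mathbf D)$, where
$$
\mathbf A=\sum_{j\ge0}\rho_j^2\,\mathbb E\min\Big(1,\frac{j+1}{r_j\zeta}\Big),\qquad \mathbf D=\sum_{j\ge0}\min(\rho_j^2,\,v_j^2D_j), \tag{19}
$$
and $D_j$ is the value of $D$ at $(N_j,r_j)$.

### Proof of Theorem 2

Here $\kappa<1$. Let $j_n$ be an integer with $2^{j_n}\asymp n^{1/(2s+2\delta+1/2)}$. At this level, $r_j\asymp\sqrt{N_j}$ and $\rho_j^2\asymp v_j^2N_j\asymp n^{-\kappa}$.

Since $J\le\mathbb E\xi^4$, Lemma 2(iii) at level $j_n$ proves (c). Together with (18), this proves that the conditions in (a) and (b) are necessary.

Conversely, suppose that $F(t)=O(t^\kappa)$.

*The upper bound for* $\mathbf A$. For all $u>0$,
$$
\mathbb E\min(1,u/\zeta)=\int_0^1F(u/y)\,dy\le Cu^\kappa .
$$
Since $2(s+\delta)\kappa-4s=-\kappa/2$, we get
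$$
\mathbf A\le Cn^{-\kappa}\sum_{j\ge0}(j+1)^\kappa2^{-\kappa j/2}\le Cn^{-\kappa}.
$$
If $F(t)=o(t^\kappa)$, dominated convergence in the integral and then in the sum gives $\mathbf A=o(n^{-\kappa})$.

*The upper bound for* $\mathbf D$. Put $J_j=J(1+(N_j/r_j)^{1/4})\ge J(1)>0$. Then
$$
\mathbf D\le Cn^{-\kappa}\sum_{k\ge-j_n}\min\big(2^{-4sk},\ 2^{(4\delta+1)k}/J_{j_n+k}\big)\le Cn^{-\kappa}. \tag{20}
$$
For each fixed $k$, $J_{j_n+k}\to\mathbb E\xi^4$ as $n\to\infty$. If this limit is infinite, dominated convergence gives $\mathbf D=o(n^{-\kappa})$. ∎

### Proof of Theorem 3

*The lower bound for every law.* The case $s>\delta$ follows from (18). In the other cases, consider the levels such that $\log N_j\le r_j\le\sqrt{N_j}$. Their number has order $\log n$, and each of them has order $\log n$. The largest one, $j_1$, satisfies $2^{2(s+\delta)j_1}\asymp n/\log n$.

At these levels, Lemma 2(ii) gives $\Phi_j\ge c\,j\rho_jv_j=c\,n^{-1}j\,2^{2(\delta-s)j}$. Summing over them when $s=\delta$, and keeping only $j_1$ when $s<\delta$, we obtain $R_n\ge c\psi_n$.

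*The upper bound for* $\mathbf A$. Suppose now that $\mathbb E\zeta^{-1}<\infty$. Splitting the sum at $j_1$ gives
$$
\mathbf A\le C\sum_{j\ge0}\rho_j\min\{\rho_j,(j+1)v_j\}\le\frac Cn\sum_{j\le j_1}(j+1)2^{2(\delta-s)j}+C2^{-4sj_1}\le C\psi_n. \tag{21}
$$
Each of the four announced rates is at least $c\psi_n$. By (18), it remains to bound $\mathbf D$ and to prove the nonparametric lower bounds. Put $\alpha=q/2$.

*The case $q>4$.* Inequality (20) and the proof of Theorem 2(c) hold for every $s>0$. They give the result.

*The case $q=4$.* Here $J(t)\asymp\log t$ for $t\ge2$. Choose $j_2$ with $2^{j_2}\asymp(n\sqrt{\log n})^{1/(2s+2\delta+1/2)}$. At this level, $\log(N_j/r_j)\asymp\log n$ and
$$
\rho_j^2\asymp v_j^2N_j/\log n\asymp(n\sqrt{\log n})^{-\kappa}.
$$
Lemma 2(iii) gives the lower bound.

For the upper bound, $J_{j_2-k}\ge c\log n$ when $k$ is at most a small multiple of $\log n$, and $J_{j_2-k}\ge J(1)$ always. Hence $J_{j_2-k}\ge c(\log n)/(k+1)$ for $0\le k\le j_2$, and
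$$
\mathbf D\le C\rho_{j_2}^2\sum_{k\ge0}(k+1)2^{-(4\delta+1)k}+\sum_{j>j_2}\rho_j^2\le C\rho_{j_2}^2 .
$$

*The case $2<q<4$.* Here $J(t)\asymp t^{2-\alpha}$ for $t\ge1$. Choose $j_3$ with $2^{j_3}\asymp n^{1/(2s+2\delta+1-2/q)}$. At this level, $r_j\asymp N_j^{1-1/\alpha}$, so $N_j/J(N_j/r_j)\asymp r_j^2$. Lemma 2(iii) gives $R_n\ge c\rho_{j_3}^2$, which is the announced order.

For the upper bound, take $D_j=r_j^{2-\alpha}N_j^{\alpha-1}$. Up to constants, the terms $v_j^2D_j$ form a geometric sequence. It equals $n^{-\alpha}$ at $j=0$ and has order $\rho_{j_3}^2$ at $j_3$. Its sum over $j\le j_3$ is at most $C\rho_{j_3}^2$ if the ratio exceeds 1, and at most $Cn^{-\alpha}\log n\le Cn^{-1}$ otherwise. The levels above $j_3$ contribute at most $C\rho_{j_3}^2$.

*The case $q\le2$.* Take $D_j=r_j\log(eN_j)$. Then $\mathbf D\le C\psi_n$ by (21). ∎

### Proof of the first remark of Sect. 5.2

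Choose $t_1>0$ with $F(t_1)\ge3/4$. By the Hoeffding inequality and the Borel–Cantelli lemma, almost surely, at least half of the indices of $\mathcal C_j$ satisfy $\xi_l^2\le t_1$ for all large $j$.

Fix such a kernel, take $j=j_n$, and restrict $f$ to these frequencies. Raising their precisions to the constant $t_1/v_j$ can only decrease the risk. Proposition 2 and Lemma 2(iii), applied with a constant precision, give the lower bound $c\min(\rho_j^2,v_j^2N_j)\ge cn^{-\kappa}$. ∎

### Proof of Theorem 4

Take $M=1$.

*The lower bound.* By Sect. 3.2, we may replace $\gamma_l$ by $\exp(-a_02^{(j-1)b})$ on $\mathcal C_j$ for $j\ge1$, and by 1 on $\mathcal C_0$. Let $j$ be the first level with $a_02^{(j-1)b}\ge\log n$. The precision at this level is at most $\zeta/n$. For large $n$, (5) gives
$$
\Phi_j\ge\rho_j\,\mathbb E\min(\rho_j,n/\zeta)\ge\rho_j^2F(n)\ge c(\log n)^{-4s/b}.
$$
As in (18), the level $j=0$ gives $R_n\ge cF(1/n)$. The condition on $\xi$ is therefore necessary.

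*The upper bound.* Suppose that the condition holds, and replace $\gamma_l$ by $\exp(-a_02^{jb})$ on $\mathcal C_j$. Then (19) holds with $v_j=n^{-1}\exp(2a_02^{jb})$ and $r_j=\rho_j/v_j$.

Let $j_4$ be the last level with $v_j\le n^{-1/2}$, so that $2^{j_4}\asymp(\log n)^{1/b}$. The levels above $j_4$ contribute at most $C(\log n)^{-4s/b}$.

For $j\le j_4$ and large $n$, we have $(j+1)/r_j\le n^{-1/3}$. Hence
$$
\mathbb E\min\Big(1,\frac{j+1}{r_j\zeta}\Big)\le F(n^{-1/4})+n^{-1/12}\le C(\log n)^{-4s/b}.
$$
Finally, $\sum_j\rho_j^2<\infty$ and $\sum_{j\le j_4}v_j^2D_j\le Cn^{-1}2^{j_4}$. Thus $R_n\le C(\log n)^{-4s/b}$. ∎

## References

Andoni, A., Krauthgamer, R., Onak, K. (2011). Streaming algorithms via precision sampling. In *Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science*. arXiv:1011.1263.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli, 8*, 577–606.

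Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *The Annals of Statistics, 35*, 1907–1930.

Butucea, C., Méziani, K. (2011). Quadratic functional estimation in inverse problems. *Statistical Methodology, 8*, 31–41.

Cai, T. T., Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *The Annals of Statistics, 33*, 2930–2956.

Chesneau, C. (2011). On adaptive wavelet estimation of a quadratic functional from a deconvolution problem. *Annals of the Institute of Statistical Mathematics, 63*, 405–429.

Collier, O., Comminges, L., Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics, 45*, 923–958.

Horvitz, D. G., Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association, 47*, 663–685.

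Kroll, M. (2019). Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. *ESAIM: Probability and Statistics, 23*, 524–551.

Rhee, C.-H., Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research, 63*, 1026–1043.

Schluttenhofer, S., Johannes, J. (2020). Minimax testing and quadratic functional estimation for circular convolution. arXiv:2004.12714.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Willer, T. (2005). Deconvolution in white noise with a random blurring function. arXiv:math/0505142.
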